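# A Short Proof of Sample and Oracle Efficient Reinforcement Learning with Linearly-Realizable Value Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that every policy in a Markov Decision Process (MDP) has an action-value function that is linear in known $d$-dimensional features. Mhammedi (2024) proved that a near-optimal policy can then be learned online from polynomially many episodes and $\widetilde O(d^2H^6)$ calls to a cost-sensitive classification (CSC) oracle, where $H$ is the horizon. We give a short, self-contained proof of this guarantee, with the same assumptions and oracle and a simpler algorithm. Each round either doubles the determinant of one of $2H$ matrices or stops. When it stops, three applications of the performance difference lemma show that the current policy is near-optimal. The number of oracle calls improves to $\widetilde O(d^2H^3)$.

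## 1 Introduction

Reinforcement learning (RL) in a large state space requires an assumption that lets experience at one state inform decisions at another. A natural one is *linear $Q^\pi$-realizability*: the action-value function of each policy is linear in known features (Du et al., 2020; Lattimore et al., 2020). This is weaker than the linear MDP assumption (Jin et al., 2020), and the difference matters for exploration. The assumption concerns only the true reward, so value functions need not remain linear once a learner adds an exploration bonus.

Weisz et al. (2023) showed that polynomially many episodes nevertheless suffice, using a computationally inefficient algorithm. Mhammedi (2024) then obtained an algorithm that is efficient given a CSC oracle. Its analysis is long. It combines optimal designs, ellipsoidal preconditioning, a value decomposition that skips states, and a backward induction establishing optimism.

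**Contributions.** We prove the guarantee of Mhammedi's main theorem without these tools. Our algorithm, Exchange-PSDP, is a simplified variant of his Optimistic-PSDP. Three changes shorten the proof.

1. We measure the importance of a state by the spread of $Q^\star$ alone. We therefore track one unknown vector per layer, rather than the parameters of all policies.
2. We compare the learned policy with one that departs from it only at states that are both important and already covered. The performance difference lemma then carries out the entire change of measure.
3. We store information in bases rather than ellipsoids. Discovering a new feature direction and detecting a non-linear bonus lead to the same update, the exchange of one column.

**Related works.** The closest work is Mhammedi (2024), and we know of no other proof of an oracle-efficient guarantee in this setting. We take four ideas from it:

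- running Policy Search by Dynamic Programming (PSDP; Bagnell et al., 2003) with a bonus that is switched off at unimportant states;
- collecting data with weighted roll-in policies;
- testing the fit of the bonus with a CSC oracle;
- using a comparator that copies the learned policy at unimportant states.

Two further ideas come from Weisz et al. (2023). Lemma 2.2 is their "admissible realizability" argument, specialized to the optimal policy. They also introduced the device of writing a scalar target as the trace of a matrix, so that a failed fit reveals a direction. We reprove everything we use from both papers.

Doubling a determinant by exchanging a column is the barycentric spanner technique of Awerbuch and Kleinberg (2008). It has been used in RL by Golowich et al. (2022), Mhammedi et al. (2023) and Fan (2026), among others. Indicator bonuses on unknown states go back to Kearns and Singh (2002) and Brafman and Tennenholtz (2002). Agarwal et al. (2020) combine them with linear features and a comparator modified at unknown states.

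Polynomial-time algorithms without an oracle are known for linearly $Q^\pi$-realizable MDPs given a local simulator (Yin et al., 2022), deterministic transitions (Ke et al., 2026), or offline trajectories with coverage (Zheng, 2026). Zheng's analysis also mixes the extreme actions of a single value function. Fan (2026) gives a polynomial-time online algorithm under the different assumption of linear Bellman completeness.

**Paper organization.** Section 2 contains the setting and the basic lemmas, and Section 3 states the theorem. Section 4 describes the algorithm, Section 5 gives the full proof, and Section 6 discusses what remains open. The appendices contain a standard counting argument and the concentration bounds.

## 2 Setup and Preliminaries

### 2.1 Online Reinforcement Learning in Linearly Realizable MDPs

The MDP has horizon $H$, actions $[A]=\{1,\dots,A\}$, and a possibly infinite state space divided into disjoint layers $\mathcal X_1,\dots,\mathcal X_H$. In each episode the learner chooses a policy and observes a trajectory $(x_h,a_h,r_h)_{h\in[H]}$, with $x_h\in\mathcal X_h$ and $r_h\in[0,1]$. The initial distribution, transitions and rewards are unknown.

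For a randomized Markov policy $\pi$, let
$$J(\pi)=\mathbb E^\pi\Big[\sum_{h=1}^H r_h\Big],\qquad Q_h^\pi(x,a)=\mathbb E^\pi\Big[\sum_{\ell=h}^H r_\ell\,\Big|\,x_h=x,\ a_h=a\Big].$$
Here and below, such conditioning means starting from $(x,a)$ and following $\pi$ afterwards.

**Assumption 2.1 (Lin-$Q^\pi$).** The learner knows a feature map $\phi$ into $\mathbb R^d$ with $\|\phi(x,a)\|\le1$. For every randomized Markov policy $\pi$ and every $h$, some $\theta_h^\pi$ with $\|\theta_h^\pi\|\le H$ satisfies $Q_h^\pi(x,a)=\phi(x,a)^\top\theta_h^\pi$ on $\mathcal X_h\times[A]$.

**Additional notation.** The norm $\|\cdot\|$ is Euclidean, and $e_1,\dots,e_d$ is the standard basis. Ties between actions go to the smallest index. We write $Q_h^\star$ for the optimal action-value function, $\theta_h^\star$ for its parameter, and $\pi^\star$ for its greedy policy. The policy $\pi\circ_h\pi'$ follows $\pi$ before layer $h$ and $\pi'$ from layer $h$ on. The symbol $\widetilde O$ hides factors polylogarithmic in $A,d,H,1/\varepsilon,1/\delta$.

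We use the *performance difference lemma* (Kakade and Langford, 2002). For deterministic policies $\pi,\pi'$,
$$J(\pi)-J(\pi')=\sum_{h=1}^H\mathbb E^\pi\big[Q_h^{\pi'}(x_h,\pi(x_h))-Q_h^{\pi'}(x_h,\pi'(x_h))\big].\tag{1}$$
This is a telescoping identity, valid for any bounded reward function.

### 2.2 Gap of States and Column Exchanges

For $x\in\mathcal X_h$, define
$$\operatorname{gap}(x)=\max_aQ_h^\star(x,a)-\min_aQ_h^\star(x,a)\in[0,H],\qquad \psi(x,a)=\phi(x,a)-\phi(x,1).$$
Then
$$\max_a|\psi(x,a)^\top\theta_h^\star|\le\operatorname{gap}(x)\le2\max_a|\psi(x,a)^\top\theta_h^\star|.\tag{2}$$

The only structural fact we need is that functions dominated by the gap have linear conditional expectations.

**Lemma 2.2.** *Let $1\le h<\ell\le H$ and $C>0$, and let $f:\mathcal X_\ell\to\mathbb R$ satisfy $|f|\le C\operatorname{gap}$. For every Markov policy $\pi$, there is a $w$ with $\|w\|\le2CH$ such that*
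$$\mathbb E^\pi[f(x_\ell)\mid x_h=x,a_h=a]=\phi(x,a)^\top w\quad\text{on }\mathcal X_h\times[A].$$

**Proof.** By scaling, assume $C=1$. Let $\pi^+$ and $\pi^-$ follow $\pi$ before layer $\ell$ and $\pi^\star$ after it. At $x\in\mathcal X_\ell$, let $\pi^\pm$ play a maximizer of $Q_\ell^\star(x,\cdot)$ with probability $\frac12(1\pm f(x)/\operatorname{gap}(x))$, and a minimizer otherwise, with $0/0=0$. The values of $\pi^+$ and $\pi^-$ at $x$ differ by exactly $f(x)$. The conditional expectation therefore equals $Q_h^{\pi^+}-Q_h^{\pi^-}$, and we can take $w=\theta_h^{\pi^+}-\theta_h^{\pi^-}$. ∎

For an invertible matrix $M$, Hölder's inequality gives
$$\|M^{-1}v\|_1\le1\quad\Longrightarrow\quad|v^\top w|\le\|M^\top w\|_\infty\ \text{ for all }w.\tag{3}$$
Thus a linear function that is small on the columns of $M$ is small at every such $v$. We update our matrices with the next lemma.

**Lemma 2.3 (Exchange).** *Let $\eta>0$ and $K=2dH/\eta$. Consider at most $H$ pairs $(M_\ell,D_\ell)$ of $d\times d$ matrices, with each $M_\ell$ invertible and $|\sum_\ell\operatorname{tr}(M_\ell^{-1}D_\ell)|>\eta$. Choose $(\ell,i)$ to maximize $|(M_\ell^{-1}D_\ell)_{ii}|$. Replacing column $i$ of $M_\ell$ by $KD_\ell e_i$ at least doubles $|\det M_\ell|$.*

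**Proof.** The chosen entry exceeds $\eta/(dH)$ in absolute value. By Cramer's rule, the replacement multiplies the determinant by $K$ times this entry. ∎

We call this replacement an *exchange on* $(M_\ell,D_\ell)_\ell$.

### 2.3 Benchmark Policies and Computational Oracle

We use the policy class and oracle of Mhammedi (2024). Let $\pi_\theta(x)=\arg\max_a\phi(x,a)^\top\theta$. The class $\Pi_{\rm Bench}$ consists of the policies
$$x\mapsto\begin{cases}\pi_{\theta'}(x)&\text{if }\ \max_{a,a'\in[A],\,i\in[\tilde d]}\ (\phi(x,a)-\phi(x,a'))^\top\theta_i\ge\gamma,\\ \pi_{\theta''}(x)&\text{otherwise,}\end{cases}\tag{4}$$
where $\gamma>0$ and all parameter vectors have norm at most $H$. Mhammedi takes $\tilde d=4d\log\log d+16$. Our proof allows any positive integer $\tilde d=\widetilde O(d)$. The class contains every $\pi_\theta$, since positive rescaling of $\theta$ does not change $\pi_\theta$.

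**Lemma 2.4.** *On any $n$ states, $\Pi_{\rm Bench}$ produces at most $N_n=(2nA^2(\tilde d+2)+1)^{d(\tilde d+2)+1}$ distinct action sequences.*

The proof is in Appendix A.

**Computational oracle.** Given triples $(c^{(j)},x^{(j)},a^{(j)})\in\mathbb R\times\mathcal X_h\times[A]$ from one layer, the CSC oracle returns a policy $\sigma\in\Pi_{\rm Bench}$ minimizing $\sum_jc^{(j)}\,\mathbb I\{\sigma(x^{(j)})=a^{(j)}\}$.

## 3 Main Result: Guarantee of Exchange-PSDP

**Theorem 3.1.** *Suppose Assumption 2.1 holds, and let $\varepsilon,\delta\in(0,1)$. With probability at least $1-\delta$, Exchange-PSDP returns a policy $\hat\pi$ with*
$$J(\pi^\star)-J(\hat\pi)\le\varepsilon.$$
*On every run, it uses $\widetilde O(A^2d^{12}H^{45}\varepsilon^{-10})$ episodes and $O(d^2H^3\log(2AdH/\varepsilon))$ calls to the CSC oracle. Its remaining work consists of $\operatorname{poly}(A,d,H,1/\varepsilon,\log(1/\delta))$ arithmetic operations and feature evaluations.*

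**Oracle complexity.** Theorem 3.1 of Mhammedi (2024) gives success probability $1-2\delta$, polynomially many episodes, and $\widetilde O(d^2H^6)$ oracle calls. The statement above contains these guarantees and saves a factor of $H^3$ in the last one.

**Comparison to previous algorithms.** The table shows what takes the place of each part of the earlier argument.

| Optimistic-PSDP | Exchange-PSDP |
|---|---|
| Range over all policies, approximated through an optimal design | Gap of $Q^\star$ |
| Preconditioning matrices and a spectral analysis of their updates | A column exchange |
| A search for design directions and an elliptical potential | The same exchange |
| Self-normalized bounds for ridge regression | A square linear system and (3) |
| Backward induction with a skip-step decomposition | Three uses of (1) |

## 4 Algorithm, Intuition, and Challenges

### 4.1 Algorithm Description

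Set
$$\eta=\frac{\varepsilon}{9H^3},\qquad K=\frac{2dH}{\eta},\qquad \xi=\frac{\eta}{12HK^2},\qquad T=1+\big\lceil2dH\log_2(4AK^3/\xi)\big\rceil.$$
Here $\eta$ is a test threshold, $\xi$ is the sampling accuracy, and $T$ will bound the number of rounds. A *batch* consists of $n$ fresh episodes, where $n$ is the least positive integer with
$$n\ge100A^2H^2K^4\xi^{-2}\log(16d^2H^3TN_n/\delta).\tag{5}$$
We write $\widehat{\mathbb E}$ for the average over the batch under discussion.

#### 4.1.1 Key Variables

**Two bases per layer.** For each $h$, the algorithm keeps invertible $d\times d$ matrices $U_h$ and $W_h$. The columns of $U_h$ are feature directions that it can measure. The columns of $W_h$ are nearly orthogonal to $\theta_h^\star$.

**Probes.** A *probe at layer $k$* is a pair $p=(\pi,g)$ of a policy and a weight function $g:\mathcal X_k\to[-K,K]$. To *follow* $p$ is to execute $\pi\circ_{k+1}\hat\pi$, where $\hat\pi$ is the policy of the current round. For a function $f$ of the episode, put
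$$\mathbb E_p[f]=\mathbb E^{\pi\circ_{k+1}\hat\pi}[g(x_k)f],\qquad v_p=\mathbb E^\pi[g(x_k)\phi(x_k,a_k)].$$
Column $i$ of $U_k$ is stored with a probe $p_{k,i}$ and is an estimate of $v_{p_{k,i}}$. There is also one permanent probe at layer $0$. It has weight $1$ and simply executes $\hat\pi$, so for this probe $\mathbb E_p=\mathbb E^{\hat\pi}$.

**The bonus.** A state $x\in\mathcal X_h$ is

- *covered* if $\|U_h^{-1}\phi(x,a)\|_1\le1$ for all $a$;
- *flat* if $\|W_h^{-1}\psi(x,a)\|_1\le1$ for all $a$.

Let $b(x)=1$ if $x$ is neither covered nor flat, and $b(x)=0$ otherwise. Define
$$R_h=\sum_{\ell\ge h}r_\ell,\qquad B_h=\sum_{\ell>h}b(x_\ell).$$

**The bonus as a trace.** Suppose $x\in\mathcal X_h$ has $b(x)=1$. Let $\alpha(x)$ be the first action for which $z=U_h^{-1}\phi(x,\alpha(x))$ has $\|z\|_1>1$, and put $s(x)=\operatorname{sign}(z)/\|z\|_1$. Then $s(x)\in[-1,1]^d$ and $s(x)^\top z=1$. Define an action $\beta(x)$ and a vector $t(x)$ in the same way from $W_h$ and $\psi$. If $b(x)=0$, put $s(x)=t(x)=0$ and $\alpha(x)=\beta(x)=1$. The matrices
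$$F(x)=\phi(x,\alpha(x))\,s(x)^\top,\qquad G(x)=\psi(x,\beta(x))\,t(x)^\top$$
then satisfy
$$\operatorname{tr}(U_h^{-1}F(x))=b(x)=\operatorname{tr}(W_h^{-1}G(x)).\tag{6}$$

#### 4.1.2 The Algorithm

**Algorithm 1 (Exchange-PSDP).** Start with $U_h=W_h=\xi I$ for all $h$, and let every probe $p_{h,i}$ have weight zero and always play action $1$. Repeat the following round, with $b,F,G$ defined from the current matrices.

1. **Fit.** For $h=H,\dots,1$, do the following. For each $i\in[d]$, draw a batch following $p_{h,i}=(\pi,g)$, and let $y_{h,i}[f]=\widehat{\mathbb E}[g(x_h)f]$ for any function $f$ of the episode. Define $\hat\theta_h[f]$ by
$$U_h^\top\hat\theta_h[f]=(y_{h,1}[f],\dots,y_{h,d}[f])^\top.$$
On layer $h$, let $\hat\pi$ be greedy for the parameter $\hat\theta_h[R_h+HB_h]$.

2. **Test.** For each $h\in[H]$ and each current probe $p=(\pi,g)$ at a layer $k\in\{0,\dots,h-1\}$, draw a batch following $p$, except that $a_h$ is uniformly random. For $\sigma\in\Pi_{\rm Bench}$, let
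$$L_{h,p,\sigma}[f]=\widehat{\mathbb E}\Big[g(x_k)\,A\,\mathbb I\{x_h\text{ covered},\ a_h=\sigma(x_h)\}\,\big(f-\phi(x_h,a_h)^\top\hat\theta_h[f]\big)\Big].\tag{7}$$
Maximize $|L_{h,p,\sigma}[B_h]|$ over $\sigma$ with two oracle calls, one for each sign. If the maximum exceeds $\eta$, take a maximizing $\sigma$, perform an exchange on $(W_\ell,\ L_{h,p,\sigma}[G(x_\ell)])_{\ell>h}$, and begin a new round.

3. **Evaluate.** Draw a batch from $\hat\pi$. If $\widehat{\mathbb E}[B_0]\le\eta$, **return** $\hat\pi$. Otherwise perform an exchange on $(U_\ell,\ \widehat{\mathbb E}[F(x_\ell)])_{\ell\in[H]}$. If this replaces column $i$ of $U_\ell$, set $p_{\ell,i}=(\hat\pi\circ_\ell\alpha,\ Ks_i)$, where $s_i$ is the $i$-th coordinate of $s$.

The maps $\hat\theta_h[\cdot]$ and $L_{h,p,\sigma}[\cdot]$ are linear, and the latter is applied to matrices entrywise. A stored probe keeps the policy and weight function of the round that created it.

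### 4.2 Challenge: Non-Linearity of Optimistic Value Functions

The conditional expectation of $B_h$ need not be linear in $\phi$, so its fit can be wrong even at covered states. The algorithm handles this in one of two ways.

**First key idea: a failed test gives a new column of $W_\ell$.** The functional $L=L_{h,p,\sigma}$ measures regression error, so it nearly vanishes on targets with linear conditional expectations. The entries of $G(x_\ell)^\top\theta_\ell^\star$ are such targets, because they are bounded by the gap. Hence all columns of $L[G(x_\ell)]$ are nearly orthogonal to $\theta_\ell^\star$. If the test fails, (6) shows that one of these columns can be used to double a determinant.

**Second key idea: passed tests transfer to a cautious comparator.** Consider a policy that leaves $\hat\pi$ only at covered states with a large gap. The regression error affects its comparison with $\hat\pi$ only at large-gap states, so Lemma 2.2 makes that error linear when viewed from any earlier layer. The tests make this linear function small on the probes, and hence at all covered states. These are the only states at which the two policies can differ.

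## 5 Proof of the Main Theorem (Theorem 3.1)

Fix a round. For a function $f$ of the episode from layer $h$ onward, define its residual
$$\Delta_h[f](x,a)=\mathbb I\{x\text{ covered}\}\,\Big(\mathbb E^{\hat\pi}[f\mid x_h=x,a_h=a]-\phi(x,a)^\top\hat\theta_h[f]\Big).$$
If $|f|\le c$, then $|y_{h,i}[f]|\le Kc$, so (3) gives $|\phi^\top\hat\theta_h[f]|\le Kc$ at covered states. Since $K\ge1$,
$$|\Delta_h[f]|\le2Kc,\quad\text{and the quantity averaged in (7) is at most }2AK^2c\text{ in absolute value.}\tag{8}$$

### 5.1 Number of Rounds

**Lemma 5.1.** *Algorithm 1 always returns within $T$ rounds.*

**Proof.** By (6) and linearity,
$$\sum_{\ell>h}\operatorname{tr}\big(W_\ell^{-1}L_{h,p,\sigma}[G(x_\ell)]\big)=L_{h,p,\sigma}[B_h],\qquad \sum_{\ell}\operatorname{tr}\big(U_\ell^{-1}\widehat{\mathbb E}[F(x_\ell)]\big)=\widehat{\mathbb E}[B_0].$$
So Lemma 2.3 applies to every exchange. Each round that does not return at least doubles the absolute determinant of one of the $2H$ matrices and leaves the others unchanged.

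The columns of $F(x)$ have norm at most $1$, and those of $G(x)$ have norm at most $2$. A new column of $U_\ell$ therefore has norm at most $K$. A new column of $W_\ell$ has norm at most $4AK^3$, by (8) applied to $z^\top G(x_\ell)e_i$ for unit vectors $z$. Each absolute determinant starts at $\xi^d$ and, by Hadamard's inequality, never exceeds $(4AK^3)^d$. Each matrix thus changes at most $d\log_2(4AK^3/\xi)$ times. ∎

### 5.2 Accuracy of the Estimates

For the analysis only, define
$$f_{\ell,i}=(\theta_\ell^\star)^\top G(x_\ell)e_i,\qquad \mathcal F_h=\{R_h,B_h\}\cup\{f_{\ell,i}:\ell>h,\ i\in[d]\}.$$
By (2), $|f_{\ell,i}|\le\operatorname{gap}(x_\ell)$. Every member of $\mathcal F_h$ is therefore bounded by $H$. The next lemma says that the batch averages are close to their means. It is proved in Appendix B.

**Lemma 5.2.** *With probability at least $1-\delta$, the following hold in every round, for every batch drawn and all $h\in[H]$, $i\in[d]$, $f\in\mathcal F_h$ and $\sigma\in\Pi_{\rm Bench}$:*

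- *(a) $\|U_he_i-v_{p_{h,i}}\|\le\xi$ and $|y_{h,i}[f]-\mathbb E_{p_{h,i}}[f]|\le\xi$;*
- *(b) $\big|L_{h,p,\sigma}[f]-\mathbb E_p\big[\Delta_h[f](x_h,\sigma(x_h))\big]\big|\le\xi$ for each pair $(h,p)$ tested;*
- *(c) $|\widehat{\mathbb E}[B_0]-\mathbb E^{\hat\pi}[B_0]|\le\xi$ in the Evaluate step.*

We work on this event from now on.

**Lemma 5.3 (Linear targets are fitted well).** *Let $f\in\mathcal F_h$. Suppose that $\mathbb E^{\hat\pi}[f\mid x_h=x,a_h=a]=\phi(x,a)^\top w$ for all $(x,a)$, with $\|w\|\le2H$. Then $|\Delta_h[f]|\le3H\xi$ everywhere.*

**Proof.** Coordinate $i$ of $U_h^\top(\hat\theta_h[f]-w)$ is $y_{h,i}[f]-(U_he_i)^\top w$. Since $\mathbb E_{p_{h,i}}[f]=v_{p_{h,i}}^\top w$, Lemma 5.2(a) bounds its absolute value by $\xi+2H\xi$. Now apply (3). ∎

**Lemma 5.4 (Flat states have a small gap).** *In every round, every flat state $x$ has $\operatorname{gap}(x)<\eta$.*

**Proof.** By (2) and (3), it suffices to show that $|u^\top\theta_\ell^\star|\le\eta/3$ for every column $u$ of $W_\ell$. The initial columns satisfy this because $H\xi\le\eta/3$.

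Any other column was created as $u=KL_{h,p,\sigma}[G(x_\ell)]e_i$ with $h<\ell$. In the round that created it, linearity gives $u^\top\theta_\ell^\star=KL_{h,p,\sigma}[f_{\ell,i}]$. Since $|f_{\ell,i}|\le\operatorname{gap}(x_\ell)$, Lemmas 2.2 and 5.3 give $|\Delta_h[f_{\ell,i}]|\le3H\xi$. Probe weights are bounded by $K$, so Lemma 5.2(b) yields
$$|u^\top\theta_\ell^\star|\le K(\xi+3HK\xi)\le4HK^2\xi=\eta/3.\qquad∎$$

### 5.3 Suboptimality of the Returned Policy

Consider the round in which the algorithm returns, and define
$$\sigma^\star(x)=\begin{cases}\pi^\star(x)&\text{if }\operatorname{gap}(x)\ge\eta,\\ \hat\pi(x)&\text{otherwise,}\end{cases}\qquad \bar\pi(x)=\begin{cases}\sigma^\star(x)&\text{if }x\text{ is covered},\\ \hat\pi(x)&\text{otherwise.}\end{cases}$$
On each layer $h$, both $\hat\pi$ and $\sigma^\star$ agree with members of $\Pi_{\rm Bench}$. For $\sigma^\star$, take $\gamma=\eta$ and $\theta'=\theta_1=\dots=\theta_{\tilde d}=\theta_h^\star$ in (4), and let $\theta''$ be the rescaled parameter of $\hat\pi$.

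Let $J^+(\pi)=J(\pi)+H\,\mathbb E^\pi[B_0]$ be the value of $\pi$ under the rewards $r_h+Hb(x_h)$.

**Step 1: the comparator is optimistic.** Every $x\in\mathcal X_h$ satisfies
$$Q_h^\star(x,\pi^\star(x))-Q_h^\star(x,\bar\pi(x))\le\eta+Hb(x).$$
This is immediate if $\operatorname{gap}(x)<\eta$. Otherwise $x$ is not flat, by Lemma 5.4. Then either $x$ is covered and $\bar\pi(x)=\pi^\star(x)$, or $b(x)=1$. Applying (1) to $\bar\pi$ and $\pi^\star$ gives
$$J(\pi^\star)\le J^+(\bar\pi)+H\eta.\tag{9}$$

**Step 2: the learned policy loses only its regression error.** Define
$$\zeta_h(x)=\Delta_h[B_h](x,\sigma^\star(x))-\Delta_h[B_h](x,\hat\pi(x)).$$
Let $Q_h^+$ be the action-value function of $\hat\pi$ under the rewards $r_h+Hb(x_h)$. At a covered state,
$$Q_h^+(x,a)=Hb(x)+\phi(x,a)^\top\hat\theta_h[R_h+HB_h]+\Delta_h[R_h](x,a)+H\Delta_h[B_h](x,a).$$
The first term does not depend on $a$, and $\hat\pi(x)$ maximizes the second. The third is at most $3H\xi$ in absolute value, by Assumption 2.1 and Lemma 5.3. Hence
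$$Q_h^+(x,\bar\pi(x))-Q_h^+(x,\hat\pi(x))\le6H\xi+H\zeta_h(x).$$
This also holds at uncovered states, where both the left side and $\zeta_h$ vanish. By (1),
$$J^+(\bar\pi)-J^+(\hat\pi)\le H\sum_{h=1}^H\big(6\xi+\mathbb E^{\bar\pi}[\zeta_h(x_h)]\big).\tag{10}$$

**Step 3: the regression error is small under the comparator.** Fix $h$. All tests passed in this round. Applying Lemma 5.2(b) to $\sigma^\star$ and to $\hat\pi$ gives
$$|\mathbb E_p[\zeta_h(x_h)]|\le2(\eta+\xi)\quad\text{for every current probe }p\text{ at a layer }k<h.\tag{11}$$
In particular, the probe at layer $0$ gives $\mathbb E^{\hat\pi}[\zeta_h(x_h)]\le3\eta$.

The function $\zeta_h$ vanishes wherever the gap is below $\eta$, and (8) bounds it by $4HK$. Thus
$$|\zeta_h|\le(4HK/\eta)\operatorname{gap}\le2K^2\operatorname{gap}.$$
For $1\le k<h$, Lemma 2.2 provides a vector $w_k$ with $\|w_k\|\le4HK^2$ and
$$\mathbb E^{\hat\pi}[\zeta_h(x_h)\mid x_k=x,a_k=a]=\phi(x,a)^\top w_k.$$
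Every probe $p$ at layer $k$ has $v_p^\top w_k=\mathbb E_p[\zeta_h(x_h)]$. By (11) and Lemma 5.2(a),
$$\|U_k^\top w_k\|_\infty\le2(\eta+\xi)+4HK^2\xi\le3\eta.$$
It follows from (3) that $|\phi(x,a)^\top w_k|\le3\eta$ for every covered $x\in\mathcal X_k$ and every $a$.

Now apply (1) with reward $\zeta_h(x_h)$ at layer $h$ and zero reward elsewhere:
$$\mathbb E^{\bar\pi}[\zeta_h(x_h)]=\mathbb E^{\hat\pi}[\zeta_h(x_h)]+\sum_{k=1}^{h-1}\mathbb E^{\bar\pi}\Big[\big(\phi(x_k,\bar\pi(x_k))-\phi(x_k,\hat\pi(x_k))\big)^\top w_k\Big].$$
Each integrand in the sum is at most $6\eta$ at covered states. It is zero at all other states, since $\bar\pi=\hat\pi$ there. Therefore
$$\mathbb E^{\bar\pi}[\zeta_h(x_h)]\le(6H-3)\eta.\tag{12}$$

**Combining the steps.** Since $6\xi\le3\eta$, inequalities (10) and (12) give $J^+(\bar\pi)\le J^+(\hat\pi)+6H^3\eta$. The stopping rule and Lemma 5.2(c) give $J^+(\hat\pi)\le J(\hat\pi)+2H\eta$. Together with (9),
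$$J(\pi^\star)-J(\hat\pi)\le(6H^3+3H)\eta\le\varepsilon.$$

**Number of oracle calls and episodes.** A round performs at most $dH^2$ tests. It therefore makes at most $2dH^2$ oracle calls and draws at most $3dH^2$ batches. There are at most $T=O(dH\log(2AdH/\varepsilon))$ rounds.

We have $K=18dH^4/\varepsilon$, $\xi^{-1}=O(d^2H^{12}\varepsilon^{-3})$ and $\log N_n=O(d\tilde d\log(2nA\tilde d))$. Hence (5) gives $n=\widetilde O(A^2d^{10}H^{42}\varepsilon^{-10})$, and the stated bounds on episodes and oracle calls follow.

Finally, each probe is specified by at most $H$ greedy parameter vectors, two matrices and an index. All work outside the oracle consists of maximizing over $A$ actions, averaging over batches and solving $d\times d$ linear systems. This proves Theorem 3.1. ∎

## 6 Conclusion, Limitations, and Future Work

Oracle-efficient learning under linear $Q^\pi$-realizability follows from one structural fact: functions dominated by the gap of $Q^\star$ have linear conditional expectations. This fact turns a failed test into information about $\theta^\star$, and it transfers passed tests to a near-optimal comparator.

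We have not optimized the exponents. The questions raised by Mhammedi (2024) about removing the oracle, the polynomial dependence of the sample size on $A$, and the layering assumption are not settled here. In our algorithm, the first two both originate in the test (7).

## Appendix A. Growth Function of $\Pi_{\rm Bench}$ (Proof of Lemma 2.4)

A policy of the form (4) has $q=d(\tilde d+2)+1$ real parameters. Its actions on $n$ given states, including ties, are determined by the signs in $\{-,0,+\}$ of $m=nA^2(\tilde d+2)$ linear forms in these parameters.

Let $S(m,q)$ be the largest possible number of sign patterns of $m$ linear forms on $\mathbb R^q$. Each pattern of the first $m-1$ forms is realized on a convex set. It has at most three extensions, and it has more than one only if the last form is nonzero and its kernel meets that set. Hence
$$S(m,q)\le S(m-1,q)+2S(m-1,q-1).$$
Since $S(0,q)=S(m,0)=1$, induction gives $S(m,q)\le(2m+1)^q=N_n$. ∎

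## Appendix B. Concentration (Proof of Lemma 5.2)

We use the standard uniform deviation bound obtained from symmetrization, Massart's lemma and McDiarmid's inequality (Mohri et al., 2012, Chapter 3). Suppose a class of functions with values in $[-\Gamma,\Gamma]$ has at most $N$ distinct restrictions to any $n$ points. Then, for $n$ i.i.d. samples, with probability at least $1-\delta'$ every $f$ in the class satisfies
$$|\widehat{\mathbb E}f-\mathbb Ef|\le2\Gamma\sqrt{\frac{2\log(2N)}n}+\Gamma\sqrt{\frac{2\log(1/\delta')}n}\le5\Gamma\sqrt{\frac{\log(2N/\delta')}n}.\tag{13}$$
Take $\Gamma=2AHK^2$, $N=N_n$ and $\delta'=\delta/(8d^2H^3T)$. By (5), the right side is at most $\xi$.

Condition on everything that precedes a given batch. Its episodes are then i.i.d., and the functions listed below are fixed. In particular, a Fit batch at layer $h$ uses $\hat\pi$ only on later layers, where it has already been chosen.

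- **Fit.** Apply (13) to the single function $g(x_h)f$, for each probe $p_{h,i}$ and each $f\in\mathcal F_h$. This function is bounded by $KH\le\Gamma$. We obtain the second part of (a).

- **Test.** For each pair $(h,p)$ and each $f\in\mathcal F_h$, apply (13) to the class of functions averaged in (7), indexed by $\sigma$. They are bounded by $\Gamma$ by (8), and they have at most $N_n$ restrictions by Lemma 2.4. Given the episode up to $x_h$, the uniform action equals $\sigma(x_h)$ with probability $1/A$, and $\hat\pi$ is followed afterwards. The conditional mean is therefore $g(x_k)\,\Delta_h[f](x_h,\sigma(x_h))$. This gives (b).

- **Evaluate.** Apply (13) to $B_0$, which gives (c). Apply it also to every entry of $\sqrt d\,KF(x_\ell)$, for each $\ell$. These entries are bounded by $\sqrt d\,K\le\Gamma$. Every candidate column $K\widehat{\mathbb E}[F(x_\ell)]e_i$ is then within Euclidean distance $\xi$ of
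$$\mathbb E^{\hat\pi}\big[Ks_i(x_\ell)\,\phi(x_\ell,\alpha(x_\ell))\big],$$
which is $v_p$ for the probe $p=(\hat\pi\circ_\ell\alpha,Ks_i)$. The initial columns $\xi e_i$ are within $\xi$ of their probe vectors, which are zero. This gives the first part of (a).

Since $|\mathcal F_h|\le dH+2$, a round uses (13) at most
$$(dH+dH^2)(dH+2)+1+d^2H\le8d^2H^3$$
times. By Lemma 5.1, every run has at most $T$ rounds. A union bound completes the proof. ∎
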